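\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,amsfonts,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arccot}{arccot}

\title{\LARGE \bf Exact Formulas for How Much a Network Can Accelerate Temporal Difference Learning on a Shared Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
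\maketitle

\begin{abstract}
We study multi-agent policy evaluation in which all agents observe the same trajectory, and ask whether decentralized temporal difference (TD) learning can converge faster than centralized TD learning run at the largest of the agents' learning rates. With equal learning rates it cannot. We show that an arbitrarily small spread in the learning rates, combined with slow communication, changes the answer. In the small learning rate regime, we obtain a closed-form expression for the largest speedup that a reversible network of $M$ agents can deliver, for every $M$ and every discount factor $\gamma$. For a fixed spread, it grows like $\log M/\sqrt{1-\gamma}$. On a given problem, the speedup is of order $\log M$ if the mean TD matrix has no real eigenvalue, and is bounded otherwise. The same holds for symmetric doubly stochastic weights. If the agents track their average reward, the speedup costs nothing in the leading-order steady-state error.
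\end{abstract}

\section{INTRODUCTION}

Policy evaluation is a basic step in reinforcement learning, and temporal difference (TD) learning with linear features is the standard model-free method for it \cite{sutton,tvr}. With a constant learning rate, TD learning forgets its initialization exponentially fast and then fluctuates around its fixed point \cite{srikant,husyed}. Lowering the learning rate reduces the fluctuations and slows down the forgetting.

In decentralized TD learning, several agents watch one environment, receive private rewards, and average their estimates over a network. Finite-time bounds are available for doubly stochastic weights \cite{doan,sun,wang} and for more general weights \cite{lin,yang}. The benchmark in this literature is the single-agent rate, which has recently been matched on directed graphs \cite{yang}. Speedups over one agent are known when the agents collect independent samples \cite{khod,liu}, but that variance reduction is unavailable on a shared trajectory. For the shared trajectory, Guo and Hu \cite{guohu} computed the mean-squared error exactly. They expressed its convergence rate through two matrices $\HH_{11}$ and $\HH_{22}$, and left the role of the network's spectral gap open.

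We use these two matrices to ask whether the network can be a source of speed. If all learning rates are equal, the average of the estimates is itself a centralized TD iterate, so nothing is gained. We therefore let the learning rates range over $[(1-\eps)\alpha,\alpha]$ and compare with a centralized learner that uses $\alpha$. Our findings, for $\alpha\to0$, are as follows.
\begin{itemize}
\item Over all problems with discount factor $\gamma$ and all reversible networks of at most $M$ agents, the supremum of the speedup is exactly
\begin{equation}\label{eq:head}
1-\eps+\frac{\eps\gamma}{M\sqrt{1-\gamma^2}}\sum_{j=0}^{M-1}\Big(\cot\frac{\arcsin\gamma+j\pi}{M}\Big)_+ .
\end{equation}
For two features, we find the optimal rate and an optimal network for each individual problem.
\item For any number of features, the optimal speedup is $\Theta(\log M)$ if the mean TD matrix has no real eigenvalue. Otherwise it has an explicit finite limit. Both statements also hold for symmetric weights.
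\item With one extra consensus variable for the rewards, every agent is at least as accurate in steady state as the centralized learner, to leading order in $\alpha$.
\end{itemize}

Unequal step sizes have been studied in distributed optimization, where the rate bound of \cite{nedic} deteriorates with their spread. The mechanism that makes them useful here is known in physics as amplitude death: coupled oscillators with different frequencies damp each other \cite{aek,ms}. Our upper bound adapts the triangular truncation method for nearly Hermitian matrices \cite{gk,kahan,pok}, and our optimal networks come from the Gaudin model of interacting spins \cite{gaudin}. To our knowledge, neither the speedup of TD learning nor the attainment of the truncation bound by graph Laplacians has been observed before.

\section{PRELIMINARIES}

\subsection{Notation}
We write $\ii$ for the imaginary unit, $\one$ for the all-ones vector, $x_+=\max\{x,0\}$, and $\sym(X)=(X+X^\tp)/2$. The function $\arccot$ takes values in $(0,\pi)$. For a square matrix $T$, $\sigma(T)$ is the spectral radius and $\beta(T)$ is the smallest real part of an eigenvalue. An $M\times M$ matrix applied to a stack of $M$ vectors acts on the agent index.

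A \emph{Laplacian} is an irreducible real matrix $L$ with nonpositive off-diagonal entries and $L\one=0$. We include $L=0$ of size one. A matrix $L$ is \emph{reversible} if $u_jL_{jl}=u_lL_{lj}$ for some positive vector $u$. With $U=\diag(u_j)$, a reversible Laplacian is similar to its \emph{symmetrization} $S=U^{1/2}LU^{-1/2}$. This matrix is positive semidefinite and has the unit null vector $g$ with $g_j=(u_j/\sum_lu_l)^{1/2}$. The similarity leaves diagonal matrices unchanged.

\subsection{Decentralized TD(0) with unequal learning rates}
The agents follow fixed policies, so the shared state $s^k$ is a finite Markov chain. Agent $m$ receives the reward $R_m(s^k,s^{k+1})$. The goal is to approximate the value function of the average reward, with discount factor $\gamma\in(0,1)$, by $\phi(s)^\tp\theta$ with $\theta\in\R^p$.

\begin{assumption}\label{as:chain}
The chain $\{s^k\}$ is irreducible and aperiodic, and the $p$ features are linearly independent functions of the state.
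\end{assumption}

The transitions $z^k=(s^k,s^{k+1})$ then form an irreducible aperiodic chain on the set of possible transitions, which we label $1,\dots,n$. Let $P_z=[p_{ij}]$ be its transition matrix and $p^\infty$ its stationary law. Set
\begin{align*}
A(z^k)&=\phi(s^k)\big(\gamma\phi(s^{k+1})-\phi(s^k)\big)^\tp,\\
b_m(z^k)&=R_m(s^k,s^{k+1})\phi(s^k),\qquad \bar b=\tfrac1M\textstyle\sum_mb_m .
\end{align*}
Write $A_i=A(i)$ and $\bar A=\sum_ip_i^\infty A_i$. The matrix $\bar A$ is Hurwitz \cite{tvr}, and the TD fixed point $\theta^*$ solves $\bar A\theta^*+\sum_ip_i^\infty\bar b(i)=0$. We denote the spectrum of $-\bar A$ by $\Lambda$.

Fix $\eps\in(0,1)$. Agent $m$ has the learning rate $\alpha d_m$, where $d_m\in[1-\eps,1]$, and performs the update
\begin{equation}\label{eq:alg}
\theta_m^{k+1}=\sum_{m'}W_{mm'}\theta_{m'}^k+\alpha d_m\big(A(z^k)\theta_m^k+y_m^k\big).
\end{equation}
Let $D=\diag(d_m)$. The algorithm in \cite{guohu} has $D=I$ and $y_m^k=b_m(z^k)$. The input $y_m^k$ does not depend on the estimates, and it plays no role until Section~\ref{sec:ss}.

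\begin{assumption}\label{as:W}
The matrix $W$ is row stochastic, irreducible and reversible.
\end{assumption}

Such matrices arise by normalizing symmetric edge weights on a connected undirected graph, with self-loops allowed. The symmetric ones are doubly stochastic, as required in \cite{guohu}.

\subsection{Problem statement}
Recursion \eqref{eq:alg} is a Markov jump linear system (MJLS) with modes $H_i=W\otimes I_p+\alpha D\otimes A_i$. As in \cite{guohu,costa}, its first and second moments are propagated by
\begin{align*}
\HH_{11}&=(P_z^\tp\otimes I)\diag(H_i),\\
\HH_{22}&=(P_z^\tp\otimes I)\diag(H_i\otimes H_i).
\end{align*}
We seek the \emph{optimal exponent} $\beta_M$, defined by
\begin{equation}\label{eq:def}
\begin{aligned}
\inf_{W,D}\sigma(\HH_{11})&=1-\beta_M\alpha+o(\alpha),\\
\inf_{W,D}\sigma(\HH_{22})&=1-2\beta_M\alpha+o(\alpha).
\end{aligned}
\end{equation}
The infima run over all admissible $(W,D)$ with at most $M$ agents, so the network may depend on $\alpha$. Restricting to symmetric $W$ defines $\beta_M^{\rm sym}$. We will see that these expansions exist. The centralized exponent is $\beta_1=\min_{a\in\Lambda}\re a$, and the \emph{speedup} is $\beta_M/\beta_1$.

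\section{Main Analysis via an Extremal Eigenvalue Problem}

\subsection{From the MJLS to a Laplacian with a complex potential}
First-order perturbation theory at a fixed $W$ does not suffice for \eqref{eq:def}, since the spectral gap of $W$ may vanish with $\alpha$. The next lemma needs no gap. Define
$$\beta_{L,D}=\min_{a\in\Lambda}\beta(L+aD).$$

\begin{lemma}\label{lem:avg}
The expansions \eqref{eq:def} hold with $\beta_M=\sup\beta_{L,D}$, taken over reversible Laplacians of size at most $M$ and admissible $D$. The same holds for $\beta_M^{\rm sym}$ with symmetric Laplacians.

Moreover, fix $(L,D)$ and $0<\beta'<\beta_{L,D}$, and let $W=I-\alpha L$. There is a constant $C$ such that $\|\HH_{22}^t\|\le Ce^{-2\beta'\alpha t}$ for all $t$ and all small $\alpha$.
\end{lemma}

\begin{proof}
Fix the number of agents and put $k=\lfloor1/\alpha\rfloor$. The $O(\cdot)$ terms below are uniform in $(W,D)$. Both matrices have the form $\HH=(P_z^\tp\otimes I)\diag(K_i)$, where $K_i=K+O(\alpha)$ and $K$ is row stochastic.

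Complete $p^\infty$ to a basis of $\mathbb{C}^n$ by vectors whose entries sum to zero. In this basis $P_z^\tp=\diag(1,P_0)$ with $\sigma(P_0)<1$, and a scaled Jordan basis gives $\|P_0\|_\infty<1$. With $\bar K=\sum_ip_i^\infty K_i$, the matrix $\HH$ becomes
$$\begin{bmatrix}\bar K&O(\alpha)\\O(\alpha)&P_0\otimes K+O(\alpha)\end{bmatrix}.$$
Its $\infty$-norm is at most $1+O(\alpha)$, so its first $k$ powers are bounded. Apply them to a unit vector. After $t\le k$ steps, the second block is $O(\varrho^t+\alpha)$ for a fixed $\varrho<1$. Its total contribution to the first block is therefore $O(\alpha)$. Hence
\begin{equation}\label{eq:power}
\HH^k=\diag(\bar K^k,0)+O(\alpha).
\end{equation}

Let $\bar H=W\otimes I+\alpha D\otimes\bar A$. Then $\bar K=\bar H$ for $\HH_{11}$, and $\bar K=\bar H\otimes\bar H+O(\alpha^2)$ for $\HH_{22}$. The spectral radius is uniformly continuous on bounded sets, so uniformly in $(W,D)$,
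$$\sigma(\HH_{11})^k-\sigma(\bar H)^k\to0,\qquad \sigma(\HH_{22})^k-\sigma(\bar H)^{2k}\to0 .$$

Put $L=(I-W)/\alpha$. Triangularizing $\bar A$ shows that the eigenvalues of $\bar H$ are those of $I-\alpha(L+aD)$, $a\in\Lambda$. Let $\beta^*=\sup\beta_{L,D}$, which is finite by Lemma~\ref{lem:upper} below. Then $\sigma(\bar H)\ge1-\alpha\beta^*$ for all $(W,D)$. Conversely, for fixed $(L,D)$ the matrix $W=I-\alpha L$ is admissible for small $\alpha$, and $\sigma(\bar H)^k\to e^{-\beta_{L,D}}$. Thus $\inf\sigma(\bar H)^k\to e^{-\beta^*}$, which proves \eqref{eq:def}.

For fixed $(L,D)$, \eqref{eq:power} shows that $\HH_{22}^k$ converges to a matrix of spectral radius $e^{-2\beta_{L,D}}$. In a suitable fixed norm, $\|\HH_{22}^k\|\le e^{-2\beta'}$ for small $\alpha$. The last claim follows.
\end{proof}

\subsection{Exact formula for the optimal exponent}
Write $D=(1-\eps)I+\eps V$, where $V$ is diagonal and $0\preceq V\preceq I$. Since
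\begin{equation}\label{eq:shift}
\beta(\eps L+aD)=(1-\eps)\re a+\eps\beta(L+aV),
\end{equation}
we need to maximize $\beta(L+aV)$. This quantity is unchanged when $a$ is conjugated. For $a=\mu+\ii\omega=|a|e^{\ii\psi}$ with $\psi\in(0,\pi)$, define
\begin{equation}\label{eq:Phi}
\Phi_M(a)=\Phi_M(\bar a)=\frac{\omega}{M}\sum_{j=0}^{M-1}\Big(\cot\frac{\psi+j\pi}{M}\Big)_+ .
\end{equation}
For real $a$, set $\Phi_M(a)=a_+$. Because $\cot t=1/t+O(1)$ on $(0,\pi/2]$, we have for fixed $a$
\begin{equation}\label{eq:asym}
\Phi_M(a)=\frac{|\im a|}{\pi}\log M+O(1).
\end{equation}

\begin{lemma}\label{lem:upper}
For every reversible Laplacian $L$ of size $N\le M$ and every diagonal $0\preceq V\preceq I$, we have $\beta(L+aV)\le\Phi_M(a)$.
\end{lemma}

\begin{proof}
Replace $L$ by its symmetrization $S$. For real $a$, we have $\beta(S+aV)\le g^\tp(S+aV)g\le a_+$.

Let $\omega>0$. Pass to an orthonormal basis in which $S+aV$ is upper triangular, with diagonal $\lambda_1,\dots,\lambda_N$. Choose the phases of the basis vectors so that all $g_j\ge0$. The matrices $S$ and $V$ remain Hermitian. Triangularity gives $S_{jl}=-aV_{jl}$ for $j>l$, and hence $S_{jl}=-\bar aV_{jl}$ for $j<l$. Also $S_{jj}=\re\lambda_j-\mu V_{jj}$. The identity $g^*Sg=0$ therefore reads
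$$\sum_jg_j^2\re\lambda_j=\tr(VK),$$
where $K$ is the Hermitian matrix
\begin{equation}\label{eq:K}
K_{lj}=g_lg_j\big(\mu+\ii\omega\sgn(j-l)\big).
\end{equation}
As $0\preceq V\preceq I$, the number $\beta(S+aV)$ is at most the sum of the positive eigenvalues of $K$.

Suppose $Kv=\kappa v$ with $\kappa>0$ and $v\ne0$. For $0\le l\le N$, put
$$c_l=\bar a\sum_{j\le l}g_jv_j+a\sum_{j>l}g_jv_j .$$
Then $\kappa v_l=g_l(c_{l-1}+c_l)/2$ and $c_{l-1}-c_l=2\ii\omega g_lv_l$. Eliminating $v_l$ gives
$$c_l=c_{l-1}\exp\big(-2\ii\arctan(\omega g_l^2/\kappa)\big).$$
So $c_0$ determines $v$. It follows that $c_0\ne0$ and that $\kappa$ is simple. Since $c_N/c_0=\bar a/a=e^{-2\ii\psi}$, there is an integer $j\ge0$ with
$$\psi+j\pi=\sum_{l=1}^N\arctan\frac{\omega g_l^2}{\kappa}\le M\arctan\frac{\omega}{M\kappa}.$$
The inequality is concavity, after adding $M-N$ zero terms. Thus $\psi+j\pi<M\pi/2$ and $\kappa\le\frac{\omega}{M}\cot\frac{\psi+j\pi}{M}$. The sum over $l$ is strictly decreasing in $\kappa$, so different eigenvalues have different $j$. Summing over them completes the proof.
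\end{proof}

This argument never used the signs of the entries of $L$. Nevertheless, Laplacians attain the bound, as we now show.

Let $\omega>0$ and $N\ge2$, and take points $\zeta_1,\dots,\zeta_N$ in the open upper half-plane, not necessarily distinct. The function
$$\Theta(x)=\sum_{t=1}^N\arccot\frac{x-\re\zeta_t}{\im\zeta_t}$$
decreases from $N\pi$ to $0$ on $\R$. Define nodes $x_0>\dots>x_{N-1}$ and weights $u_j$ by
$$\Theta(x_j)=\psi+j\pi,\qquad u_j=\omega/|\Theta'(x_j)| .$$
Choose $J\in\{1,\dots,N-1\}$. The agents $j<J$ form the \emph{fast} class and have $v_j=1$. The others form the \emph{slow} class and have $v_j=0$. Let $V=\diag(v_j)$ and
\begin{equation}\label{eq:L}
(Lh)_j=\sum_{l\ne j}\frac{v_j-v_l}{x_j-x_l}\,u_l\,(h_j-h_l).
\end{equation}
This is a Laplacian on the complete bipartite graph between the two classes, and it is reversible with respect to $u$.

\begin{lemma}\label{lem:gaudin}
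The eigenvalues of $L+aV$ are $Z(\zeta_1),\dots,Z(\zeta_N)$, where
$$Z(\zeta)=\sum_{j<J}\frac{u_j}{x_j-\zeta}.$$
In addition, $\sum_ju_j=(|a|^2/\omega)\sum_t\im\zeta_t$.
\end{lemma}

\begin{proof}
Let $f(\zeta)=\prod_t(\zeta-\zeta_t)$, and let $f_0$ be the monic real polynomial of degree $N$ that equals $\im(af)/\omega$ on $\R$. For real $x$ we have $f(x)=|f(x)|e^{-\ii\Theta(x)}$, so
$$f_0(x)=|af(x)|\sin\big(\psi-\Theta(x)\big)/\omega .$$
Hence the zeros of $f_0$ are the $x_j$, and $af(x_j)/f_0'(x_j)=u_j$. Partial fractions give
\begin{equation}\label{eq:G}
G(\zeta):=\sum_j\frac{u_j}{x_j-\zeta}=a-\frac{af(\zeta)}{f_0(\zeta)} .
\end{equation}
Comparing the coefficients of $1/\zeta$ at infinity yields the formula for $\sum_ju_j$.

Let $h(\zeta)$ be the vector with entries $h_j=1/(x_j-\zeta)$. Substituting $h_j-h_l=-(x_j-x_l)h_jh_l$ into \eqref{eq:L}, we get
$$(L+aV)h(\zeta)=Z(\zeta)h(\zeta)+\big(a-G(\zeta)\big)Vh(\zeta).$$
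At a root $\zeta_t$ of $f$ of multiplicity $r$, the last term vanishes to order $r$ by \eqref{eq:G}. Differentiating up to $r-1$ times shows that $L+aV$ acts triangularly on $h(\zeta_t),\dots,h^{(r-1)}(\zeta_t)$, with diagonal entries $Z(\zeta_t)$.

The $N$ vectors obtained from all the distinct roots form a basis. Indeed, a linear relation among them gives a rational function with denominator $f$ and numerator of degree less than $N$ that vanishes at all $N$ nodes. This function is zero, so the relation is trivial.
\end{proof}

Now take $N=M$ and $\zeta_1=\dots=\zeta_M=\ii$. Then
\begin{equation}\label{eq:opt}
x_j=\cot\frac{\psi+j\pi}{M},\qquad u_j=\frac{\omega}{M}(1+x_j^2).
\end{equation}
Let the fast agents be those with $x_j>0$. For $M\ge2$ both classes are nonempty. Every eigenvalue of $L+aV$ equals $Z(\ii)=\frac{\omega}{M}\sum_{x_j>0}(x_j+\ii)$, whose real part is $\Phi_M(a)$. We arrive at the following result.

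\begin{theorem}\label{thm:exact}
Under Assumptions \ref{as:chain} and \ref{as:W}, for every $M\geq1$,
$$\beta_M\le\min_{a\in\Lambda}\big\{(1-\eps)\re a+\eps\,\Phi_M(a)\big\}.$$
Equality holds if $\Lambda$ is a single conjugate pair or if $\beta_1\in\Lambda$. In particular, it holds whenever $p\le2$. For a non-real pair and $M\ge2$, the optimum is attained by $W=I-\alpha\eps L$, with $L$ given by \eqref{eq:L} and \eqref{eq:opt}, and the two learning rates $\alpha$ and $(1-\eps)\alpha$.
\end{theorem}

\begin{proof}
The inequality follows from Lemmas \ref{lem:avg} and \ref{lem:upper} and \eqref{eq:shift}. If $M=1$ or $\beta_1\in\Lambda$, the right side is at most $\beta_1$, which one agent attains. The remaining case is the construction above.
\end{proof}

\begin{remark}
For purely imaginary $a$, Lemma~\ref{lem:upper} is essentially the classical estimate for nearly Hermitian matrices. See \cite{kahan} for the logarithm and \cite{gk,pok} for the cotangent sum. The matrix $L+aV$ from \eqref{eq:L} is a sum of Gaudin Hamiltonians in the one-excitation sector, and $h(\zeta)$ is the Bethe vector \cite{gaudin}. The point here is that merging all the Bethe roots produces an extremal matrix that agents can implement by averaging with nonnegative weights.
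\end{remark}

\subsection{Consequences for the speed of learning}

$\bullet$ \textbf{Largest speedup}: Optimizing Theorem~\ref{thm:exact} over problems gives the formula in the introduction.

\begin{corollary}
The supremum of $\beta_M/\beta_1$ over all problems with discount factor $\gamma$ that satisfy Assumption~\ref{as:chain} equals \eqref{eq:head}.
\end{corollary}

\begin{proof}
Take $a\in\Lambda$ with $\re a=\beta_1$ and a unit eigenvector $v$ of $-\bar A$ for $a$. With $\varphi(s)=\phi(s)^\tp v$, in stationarity
$$a=\E|\varphi(s^0)|^2-\gamma\E\big[\overline{\varphi(s^0)}\varphi(s^1)\big].$$
By the Cauchy--Schwarz inequality, $|\arg a|\le\arcsin\gamma$. Theorem~\ref{thm:exact} gives $\beta_M/\beta_1\le1-\eps+\eps\Phi_M(1+\ii\tan|\arg a|)$.

When $N=M$ and all $g_j=M^{-1/2}$, the matrix \eqref{eq:K} has the eigenvectors $(e^{-2\ii l(\psi+j\pi)/M})_{l}$ and the eigenvalues $\frac{\omega}{M}\cot\frac{\psi+j\pi}{M}$, by summing a geometric series. So $\Phi_M(1+\ii t)$ is the sum of the positive eigenvalues of a Hermitian matrix that is affine in $t$. It is convex and even in $t$, hence nondecreasing for $t\ge0$. This proves the upper bound.

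For the lower bound, take a random walk on $\mathbb{Z}/N\mathbb{Z}$, $N\geq3$, whose increment $\Delta$ has full support. Use $\phi(s)=(\cos\frac{2\pi s}{N},\sin\frac{2\pi s}{N})^\tp$. Then $\Lambda$ consists of $(1-\gamma\chi)/2$ and its conjugate, where $\chi=\E e^{2\pi\ii\Delta/N}$. Every point of the open unit disc is such a $\chi$. As $\chi\to\gamma-\ii\sqrt{1-\gamma^2}$, we have $\arg(1-\gamma\chi)\to\arcsin\gamma$. Apply the equality case of Theorem~\ref{thm:exact}.
\end{proof}

For example, with $\gamma=0.99$ and $\eps=1/2$, \eqref{eq:head} is about $2.5$ for two agents and $4.3$ for ten. For fixed $\eps$ and $M\ge2$, the examples in the proof have $\beta_1$ of order $1-\gamma$ and $\beta_M$ of order $\sqrt{1-\gamma}$ as $\gamma\to1$.

$\bullet$ \textbf{Mechanism}: A non-real eigenvalue makes the error spiral inwards. Agents with different learning rates turn at different speeds, and averaging then cancels part of their errors. For two agents joined by a symmetric edge of weight $\alpha\ell$, with $D=\diag(1,1-\eps)$, the eigenvalues of $L+aD$ are
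$$(1-\eps/2)a+\ell\pm\sqrt{\ell^2+\eps^2a^2/4}.$$
If $a$ is nearly imaginary and $\ell<\eps|a|/2$, the square root is nearly imaginary, so almost all of $\ell$ is added to the decay.

$\bullet$ \textbf{Spectral gap}: Fast mixing destroys the effect. Let $\lambda_2$ be the second largest eigenvalue of $W$, let $L=(I-W)/\alpha$, and take $a\in\Lambda$ with $\re a=\beta_1$. If $\nu:=(1-\lambda_2)/\alpha\ge4\eps|a|$, then
$$\beta_{L,D}\le\beta_1+\frac{\eps^2|a|^2\alpha}{2(1-\lambda_2)} .$$
To see this, note that $T=S+\eps aV$ has an eigenvalue $\lambda$ with $|\lambda|\le\eps|a|$, by the Bauer--Fike theorem and continuity. Let $T_\perp$ be the compression of $T$ to $g^\perp$, and let $w$ be the projection of $Vg$ onto $g^\perp$. Taking a Schur complement gives
$$\lambda=\eps a\,g^\tp Vg-\eps^2a^2w^\tp(T_\perp-\lambda I)^{-1}w .$$
Here $\|w\|\le1/2$ and the inverse has norm at most $2/\nu$, which proves the bound. A speedup by any fixed factor above one thus requires $1-\lambda_2=O(\alpha)$.

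\section{Discussions on Network Design}

The network \eqref{eq:L} is not doubly stochastic in general, it serves one pair of eigenvalues, and it mixes too slowly to average private rewards. This section deals with these three issues.

\subsection{Symmetric weights and arbitrary features}
A natural way to symmetrize is to replace agent $j$ by a number of copies proportional to $u_j$. Rounding these numbers perturbs a highly degenerate eigenvalue, so we will make the proportions exact instead.

\begin{lemma}\label{lem:sym}
Let $\omega=\im a>0$. For all sufficiently large $M$, there are a symmetric Laplacian $L$ of size $M$ and a diagonal $V$ with entries in $\{0,1\}$ such that
$$\beta(L+aV)\ge10^{-3}\,\omega\log M .$$
\end{lemma}

\begin{proof}
Let $N=\lfloor M^{1/88}\rfloor$ and $B=N^8$, so that $M\ge B^{11}$. Throughout, $N$ is large in terms of $a$.

\emph{Step 1: a family of networks.} Put $J_0=\lfloor N/2\rfloor-1$ and $y=\cot\frac{\psi+(J_0-1/2)\pi}{N}$. Then $0<y=O(1/N)$. For $\eta\in[1/N,1]$, apply Lemma~\ref{lem:gaudin} with $N+1$ points, namely $N$ copies of $\ii$ and the point $y+\ii\eta$. Use either $J=J_0$ or $J=J_0+1$. We have $x_{J_0}=y$ and
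$$|\Theta'(x)|=\frac{N}{1+x^2}+\frac{\eta}{\eta^2+(x-y)^2}.$$

Let $\zeta$ be $\ii$ or $y+\ii\eta$. All fast nodes satisfy $x_j\ge y\ge\re\zeta$, so each term of $Z(\zeta)$ has nonnegative real part. For $j+1\le N/4$, the node $j$ is fast and
$$x_j\ge\cot\frac{(j+1)\pi}{N}\ge\frac{N}{4(j+1)}\ge1 .$$
For these $j$,
$$u_j\ge\frac{\omega(1+x_j^2)}{N+8},\qquad\re\frac{1}{x_j-\zeta}\ge\frac{x_j}{2(1+x_j^2)} .$$
Summing the harmonic series shows that every member of the family satisfies
\begin{equation}\label{eq:rateN}
\beta(L+aV)\ge\tfrac{1}{10}\,\omega\log N .
\end{equation}

\emph{Step 2: integer class sizes.} The fraction $r_J(\eta)=\sum_{j<J}u_j/\sum_ju_j$ is continuous in $\eta$. By Lemma~\ref{lem:gaudin},
$$r_{J_0+1}(\eta)-r_{J_0}(\eta)=\frac{\sin^2\psi}{(N+\eta)\big(N/(1+y^2)+1/\eta\big)} .$$
This is asymptotic to $N^{-2}\sin^2\psi$ at $\eta=1$, and to half of that at $\eta=1/N$. So one of the two fractions sweeps an interval of length at least $\sin^2\psi/(5N^2)>1/M$. Fix $J$ and $\eta$ for which $Mr_J(\eta)$ is an integer.

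\emph{Step 3: negative off-diagonal entries.} Since $|\Theta'|\le2N$, distinct nodes are at least $1/N$ apart, and $u_j\ge N^{-2}$. Lemma~\ref{lem:gaudin} gives $\sum_ju_j\le N^2$. Also $|x_j|\le N^2$, because for $|x|>N^2$ the value $\Theta(x)$ is within $O(1/N)$ of $0$ or $(N+1)\pi$.

The symmetrization $S$ has entries $-\sqrt{u_ju_l}/|x_j-x_l|$ between the classes. Within each class it is diagonal, with entries $\ell_j=\sum_lu_l/|x_j-x_l|$, where $l$ runs over the other class. For $j\ne j'$ in the same class,
$$|\ell_j-\ell_{j'}|=\sum_l\frac{u_l\,|x_j-x_{j'}|}{|x_j-x_l||x_{j'}-x_l|}\ge\frac1B .$$
The same estimates give $g_j\ge1/B$, $\|S\|\le\tr S\le B$, and $S_{jl}\le-1/B$ between the classes.

Let $X_{jj'}=B^{-6}/(\ell_j-\ell_{j'})$ for $j\neq j'$ in the same class, and let all other entries of $X$ be zero. Then $X$ is skew-symmetric, commutes with $V$, and has $\|X\|\le B^{-4}$. Put
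$$S'=e^XSe^{-X}=S+(XS-SX)+O(B^{-7}).$$
Within a class, the off-diagonal entries of $XS-SX$ equal $-B^{-6}$. Between the classes they are $O(B^{-3})$. So all off-diagonal entries of $S'$ are at most $-B^{-6}/2$. The null vector $g'=e^Xg$ has entries at least $1/(2B)$, and it has the same norm as $g$ on each class.

\emph{Step 4: integer weights.} By Step 2, the numbers $M(g_j')^2$ have an integer sum over each class. Round them up or down to positive integers $n_j$ while preserving both sums, and let $g_j''=\sqrt{n_j/M}$. Then $|g_j''-g_j'|\le2B/M$, and $g''$ has the same norm as $g'$ on each class.

One plane rotation in each class gives an orthogonal matrix $Y$ that commutes with $V$ and satisfies $Yg'=g''$ and $\|Y-I\|=O(B^3/M)$. The matrix $S''=YS'Y^\tp=S'+O(B^{-7})$ has negative off-diagonal entries, and $S''g''=0$. Moreover, $S''+aV$ is similar to $S+aV$.

\emph{Step 5: copying agents.} Replace node $j$ by a group of $n_j$ agents, all with the value $v_j$. Join two agents from groups $j\ne l$ by an edge of weight $-S''_{jl}/\sqrt{n_jn_l}$. Join two agents of the same group by an edge of weight $\omega\log N$. This defines a symmetric Laplacian of size $M$.

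Vectors that are constant on each group form an invariant subspace. In the basis of normalized group indicators, the Laplacian has the off-diagonal entries of $S''$ and the null vector $g''$, so it equals $S''$. Thus \eqref{eq:rateN} holds on this subspace. On vectors that are supported on one group and sum to zero, the Laplacian acts as a scalar that is at least $\omega\log N$. The remaining eigenvalues therefore have real part at least $\omega\log N-|a|$. So \eqref{eq:rateN} holds for the whole network, and the choice of $N$ finishes the proof.
\end{proof}

Several pairs of eigenvalues can now be served at once by a Cartesian product of graphs.

\begin{theorem}\label{thm:dich}
Let Assumptions \ref{as:chain} and \ref{as:W} hold, and fix any $\eps\in(0,1)$.
\begin{enumerate}
\item If $\Lambda$ has no real element, then $\beta_M$ and $\beta_M^{\rm sym}$ are both $\Theta(\log M)$ as $M\to\infty$.
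\item Otherwise, both increase to the smallest real element of $\Lambda$ as $M\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both sequences are nondecreasing, and $\beta_1\le\beta_M^{\rm sym}\le\beta_M$. The upper bounds follow from Theorem~\ref{thm:exact} and \eqref{eq:asym}. This settles the case where $\Lambda$ is real.

Let $a_1,\dots,a_r$ be the elements of $\Lambda$ in the open upper half-plane. For each $a_t$, take $(L_t,V_t)$ of size $N=\lfloor M^{1/r}\rfloor$ from Lemma~\ref{lem:sym}. For $\eps'\in(0,\eps]$, use Kronecker sums to define
$$L=\frac{\eps'}{r}\bigoplus_{t=1}^rL_t,\qquad D=(1-\eps')I+\frac{\eps'}{r}\bigoplus_{t=1}^rV_t .$$
Then $L$ is a symmetric Laplacian of size $N^r\le M$, and $D$ is admissible. Eigenvalues add under Kronecker sums, so
$$\beta(L+aD)=(1-\eps')\re a+\frac{\eps'}{r}\sum_t\beta(L_t+aV_t).$$
For $a\in\Lambda$ each summand is nonnegative, because $L_t+(\re a)V_t\succeq0$. If $a$ is not real, one summand is at least $10^{-3}|\im a|\log N$. Take $\eps'=\eps$ for the first claim, and $\eps'=\min\{\eps,(\log M)^{-1/2}\}$ for the second.
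\end{proof}

In particular, some network beats the centralized learner if and only if $\beta_1\notin\Lambda$. No speedup is possible when the environment chain is reversible, since $\bar A$ is then symmetric. None is possible for tabular features either, since the slowest eigenvalue is then real by the Perron--Frobenius theorem.

\subsection{Accuracy in steady state}\label{sec:ss}
When $W=I-\alpha L$, consensus is no faster than learning, and the choice $y_m^k=b_m(z^k)$ need not bring the agents near $\theta^*$. We use dynamic average consensus \cite{zhu} instead. Let $W_0$ be a symmetric irreducible stochastic matrix on the same graph, with positive diagonal and independent of $\alpha$. Stack the $b_m$ into $b$, and set
\begin{equation}\label{eq:track}
y^0=b(z^0),\qquad y^{k+1}=W_0y^k+b(z^{k+1})-b(z^k).
\end{equation}
If the rewards are common to all agents, this reduces to $y^k=b(z^k)$.

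Let $e(i)=A_i\theta^*+\bar b(i)$, which has mean zero under $p^\infty$. For the stationary chain, define the positive semidefinite matrices
$$\Gamma=\sum_{t\in\mathbb{Z}}\E\big[e(z^0)e(z^t)^\tp\big],\qquad\Sigma_c=\int_0^\infty e^{\bar At}\Gamma e^{\bar A^\tp t}dt .$$
The single-agent case of the proof below shows that centralized TD(0) has the limiting mean-squared error $\alpha\tr\Sigma_c+O(\alpha^2)$. We use the following standard fact \cite[Proposition 3.35]{costa}, \cite{guohu}.

\begin{fact}\label{fact}
Let $\xi^{k+1}=H_i\xi^k+\alpha w_i$ when $z^k=i$, and suppose $\sigma(\HH_{22})<1$. Then $\E[\xi^k\one_{\{z^k=i\}}]$ and $\E[\xi^k(\xi^k)^\tp\one_{\{z^k=i\}}]$ converge to the unique solution $(q_i,Q_i)$ of
\begin{align*}
q_j&=\textstyle\sum_ip_{ij}(H_iq_i+\alpha p_i^\infty w_i),\\
Q_j&=\textstyle\sum_ip_{ij}\big(H_iQ_iH_i^\tp+2\alpha\sym(H_iq_iw_i^\tp)\\
&\hspace{1.8cm}+\alpha^2p_i^\infty w_iw_i^\tp\big).
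\end{align*}
If $z^0\sim p^\infty$ and the moments start at this solution, they stay there.
\end{fact}

\begin{theorem}\label{thm:ss}
Fix a reversible Laplacian $L$, an admissible $D$, the initial estimates, and $0<\beta'<\beta_{L,D}$. Run \eqref{eq:alg} and \eqref{eq:track} with $W=I-\alpha L$ and $z^0\sim p^\infty$. There is a constant $C$ such that, for all small $\alpha$, all $k$ and every agent $m$,
$$\big(\E\|\theta_m^k-\theta^*\|^2\big)^{1/2}\le\sqrt{\alpha\tr\Sigma_c}+C\alpha+Ce^{-\beta'\alpha k}.$$
For any other law of $z^0$, the limit superior of the left side is at most $\sqrt{\alpha\tr\Sigma_c}+C\alpha$.
\end{theorem}

\begin{proof}
First consider the iterates $\tilde\theta^k$ with $y_m^k=\bar b(z^k)$. Their stacked error has the form in Fact~\ref{fact}, with $H_i=I+\alpha F_i$ and
$$F_i=-L\otimes I+D\otimes A_i,\qquad w_i=d\otimes e(i),\qquad d=D\one .$$
The matrix $\bar F=\sum_ip_i^\infty F_i$ is Hurwitz, since $\beta_{L,D}>0$. Summing the equations of Fact~\ref{fact} over $j$ gives $\sum_iF_iq_i=0$ and
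\begin{multline}\label{eq:sum}
\textstyle\sum_i\big(2\sym(F_iQ_i+H_iq_iw_i^\tp)\\
+\alpha F_iQ_iF_i^\tp+\alpha p_i^\infty w_iw_i^\tp\big)=0 .
\end{multline}

The moments $q$ and $Q$ are rational in $\alpha$. Suppose the leading Laurent term of $q$ has order at most zero. Its coefficient is invariant under $P_z^\tp$, so it has the form $p_i^\infty c$ with $c\ne0$. Then $\bar Fc=0$, a contradiction. So $q=O(\alpha)$. The same argument with \eqref{eq:sum} gives $Q=O(\alpha)$. The terms of order $\alpha$ in Fact~\ref{fact} now show that, for some $\Sigma$ and $c$,
\begin{align*}
Q_j&=\alpha p_j^\infty\Sigma+O(\alpha^2),\\
q_j&=\alpha\Big(p_j^\infty c+\sum_{t\ge1}\sum_ip_i^\infty(P_z^t)_{ij}w_i\Big)+O(\alpha^2).
\end{align*}
Substituting into \eqref{eq:sum} and using $\sum_ip_i^\infty w_i=0$ gives $\bar F\Sigma+\Sigma\bar F^\tp+dd^\tp\otimes\Gamma=0$. Therefore
$$\Sigma=\int_0^\infty e^{\bar Ft}(dd^\tp\otimes\Gamma)e^{\bar F^\tp t}dt .$$

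Let $X_t$ be the continuous-time chain on the agents with rate matrix $-L$, started at $m$, and let $\tau_t=\int_0^td_{X_s}\,ds$. By the Feynman--Kac formula, the $m$-th block of $e^{\bar Ft}(d\otimes v)$ is $\E[d_{X_t}e^{\bar A\tau_t}v]$. Jensen's inequality, the bound $d_{X_t}^2\le d_{X_t}$, and the change of variable $\tau=\tau_t$ give
$$\int_0^\infty\big\|\E[d_{X_t}e^{\bar A\tau_t}v]\big\|^2dt\le\int_0^\infty\|e^{\bar A\tau}v\|^2d\tau .$$
Writing $\Gamma$ as a sum of terms $vv^\tp$, we conclude that the $m$-th diagonal block of $\Sigma$ has trace at most $\tr\Sigma_c$. This proves the limiting bound for $\tilde\theta^k$.

If $z^0\sim p^\infty$, compare $\tilde\theta^k$ with a copy on the same trajectory whose initial error is conditionally Gaussian given $z^0$ and has the moments $(q_i,Q_i)$. The copy keeps these moments. By Lemma~\ref{lem:avg}, the difference is $O(e^{-\beta'\alpha k})$ in $L^2$. This proves the finite-time bound for $\tilde\theta^k$.

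It remains to account for \eqref{eq:track}. Define $\chi^0=0$ and
$$\chi^{k+1}=W_0\chi^k+b(z^k)-\one\otimes\bar b(z^k).$$
This sequence is bounded by a constant, because $W_0$ is a strict contraction on $\one^\perp$. By induction, $y^k=\one\otimes\bar b(z^k)+\chi^{k+1}-\chi^k$. Hence $\Delta^k=\theta^k-\tilde\theta^k-\alpha D\chi^k$ satisfies $\Delta^0=0$ and, when $z^k=i$,
$$\Delta^{k+1}=H_i\Delta^k+\alpha^2F_iD\chi^k .$$
The last term is $O(\alpha^2)$ and is determined by $z^0,\dots,z^k$. By the Markov property and Lemma~\ref{lem:avg}, its contribution $t$ steps later is $O(\alpha^2e^{-\beta'\alpha t})$ in $L^2$. Summing over $t$ shows that $\theta^k-\tilde\theta^k$ is $O(\alpha)$ in $L^2$, uniformly in $k$.
\end{proof}

\begin{remark}
Our results take $\alpha\to0$ for a fixed problem and a fixed $M$, and the remainders are not uniform in either. The optimal networks are tuned to $\Lambda$ and have a multiple eigenvalue, so for large $M$ they may require very small $\alpha$ and accurate tuning. They mark the limit of what \eqref{eq:alg} can achieve against TD(0) with a scalar learning rate. We make no comparison with preconditioned or iterate-averaged methods. The constant in Lemma~\ref{lem:sym} is not optimized, and we do not know the exact coefficient of $\log M$ for symmetric weights or for several conjugate pairs. Non-reversible weights are not covered by Lemma~\ref{lem:upper}.
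\end{remark}

\section{CONCLUSION}
A network of TD learners that share one trajectory can converge faster than a centralized learner that uses the largest of their learning rates. We computed the largest possible gain exactly for reversible networks. It grows logarithmically with the number of agents precisely when the mean TD matrix has no real eigenvalue. This growth persists for symmetric weights and, with reward tracking, does not increase the leading-order steady-state error.

\end{document}
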